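# View-Conditioned Responsibility for Self-Join-Free Conjunctive Queries: A Five-Way Classification under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** View-conditioned responsibility measures how strongly a tuple causes one query answer when all other answers must be preserved. Its decision problem is known to be NP-complete for some conjunctive queries, and tractable for key-preserving ones. We classify its data complexity and approximability for all sets of functional dependencies and all self-join-free conjunctive queries whose atoms are database predicates applied to distinct variables. The input may declare any tuples exogenous. Unless P = NP, there are five cases. Responsibility is (I) computable in polynomial time; (II) approximable within a constant, but not every constant; (III) approximable within a logarithmic factor, and no better in order; (IV) not approximable within $2^{(\log n)^{1-\varepsilon}}$, although causes can be recognized efficiently; or (V) NP-hard to distinguish from zero. The case is computable in polynomial time from the query and the dependencies.

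## 1 Introduction

An explanation of a surprising observation should respect the observations that we trust. In a database, the surprising observation may be one answer to a query, and the trusted ones the remaining answers. A tuple then explains the surprise only if it can take that answer away without taking any other.

Causes and responsibility for query answers were introduced in [12], and their *view-conditioned* (vc-) versions in [13]. In [15], Salimi and Bertossi showed that vc-causality and vc-responsibility can be NP-complete for conjunctive queries (their Propositions 4 and 5). They also showed that vc-responsibility is tractable for key-preserving queries (their Proposition 7; see also [2]). In this work we determine how far tractability extends among self-join-free queries, under arbitrary functional dependencies (FDs). As in [15], the choice of exogenous tuples is part of the input. Our lower bounds use this freedom.

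In [7], responsibility without conditioning was classified for self-join-free queries, also under FDs, by means of *triads*. That problem always has a constant-factor approximation (cf. [11]). We show that conditioning produces three further kinds of behavior.

In [10, 9], deletion propagation was classified by *head domination* and its extension to FDs. There, one counts lost answers, and any tuple can be deleted at no cost. For vc-responsibility no other answer may be lost, and one counts deleted tuples. We apply a form of head domination repeatedly, peeling the query into layers. The way in which the layers meet determines the approximability. In the logarithmic case, the algorithm comes from a connection with Steiner trees of bounded height.

We know of no earlier classification of vc-responsibility, even without dependencies.

## 2 Preliminaries

We fix a conjunctive query $\mathcal Q$ with $m$ atoms and free variables $X$. *Throughout, no predicate occurs twice, there are no built-ins or constants, and every atom lists distinct variables.* An atom also stands for its set of variables, and $\mathrm{var}(\mathcal A)$ is the set of variables in a set $\mathcal A$ of atoms.

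We also fix a finite set $\Sigma$ of FDs. Each is read as an implication $L\to v$ between variables of one atom. The closure of a set $Z$ of variables under these implications is $Z^+$, and $Z$ is *closed* if $Z=Z^+$. We put
$$H:=X^+,\qquad Z^*:=(Z\cup H)^+ .$$
Instances $D$ satisfy $\Sigma$, and $n=|D|$. All bounds are in data complexity.

A *witness* is an assignment to all variables that maps every atom to a tuple of $D$. It *uses* those tuples, and a set of tuples *meets* it if the set contains one of them. An *$\bar a$-witness* is a witness that gives answer $\bar a$. We need three elementary facts.

**(A)** The variables on which two witnesses agree form a closed set. Conversely, if this holds for every two assignments in a family, then the tuples they generate satisfy $\Sigma$.

**(B)** Let $Z$ contain all variables that a set $\mathcal A$ of atoms shares with the other atoms. If witnesses $\mu,\nu$ agree on $Z$, then following $\nu$ on $\mathrm{var}(\mathcal A)$ and $\mu$ elsewhere gives a witness.

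**(C)** If such a $Z$ is closed, so is $\mathrm{var}(\mathcal A)\cup Z$. Indeed, an FD of an atom in $\mathcal A$ has its right side in $\mathrm{var}(\mathcal A)$, and any other applicable FD has its left side in $Z$.

By (A), an answer determines the values of its witnesses on $H$. We identify the answer with those values.

## 3 VC-Responsibility and its Decision Problems

An input instance is partitioned into endogenous and exogenous tuples, $D=D^n\cup D^x$.

**Definition 1** (cf. [13, 15]). Let $\bar a\in\mathcal Q(D)$ and $\tau\in D^n$. A *vc-contingency set* is a set $\Gamma\subseteq D^n$ with
$$\mathcal Q(D\setminus\Gamma)=\mathcal Q(D),\qquad \mathcal Q(D\setminus(\Gamma\cup\{\tau\}))=\mathcal Q(D)\setminus\{\bar a\}.$$
If one exists, $\tau$ is a *vc-cause*, and its *vc-responsibility* is $1/(1+|\Gamma|)$ for a smallest such $\Gamma$. Otherwise its vc-responsibility is $0$. ■

Problem $\mathcal{VCDP}(\mathcal Q,\Sigma)$ asks whether $\tau$ is a vc-cause. Problem $\mathcal{VRDP}(\mathcal Q,\Sigma)$ asks whether its vc-responsibility exceeds a given threshold. Both are in NP. An *$\alpha$-approximation* is a polynomial-time algorithm that, for every vc-cause, returns a vc-contingency set with $1+|\Gamma|$ at most $\alpha$ times the optimum.

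### 3.1 The five types

Join two atoms if they share a variable outside $H$. The resulting connected sets of atoms are the *components* of $\mathcal Q$.

**Definition 2.** For a component $C$, put $C_1=C$ and successively define
$$U_j=C\setminus C_j,\qquad \partial_j=\mathrm{var}(C_j)\cap\big(H\cup \mathrm{var}(U_j)\big),$$
$$L_j=\{R\in C_j:\partial_j\subseteq R^+\},\qquad C_{j+1}=C_j\setminus L_j .$$
If $C_j\ne\emptyset$ and $L_j=\emptyset$, the process stops and $C$ is *stuck at $j$*. Otherwise it reaches $C_{r+1}=\emptyset$, and $C$ is *layered*, with nonempty layers $L_1,\dots,L_r$ and $\partial_{r+1}=\emptyset$. ■

Thus $\partial_j$ is the interface of the atoms not yet peeled, and the next layer consists of those atoms that determine the whole interface.

**Definition 3.** Let $C$ be layered. For $2\le j\le r$, a *$j$-piece* is a maximal subset $\Phi$ of $U_j$ connected through variables outside $\partial_j^*$. Its *base* is $K_\Phi=\mathrm{var}(\Phi)\cap\partial_j^*$.

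(a) $C$ is *separable* if $K_\Phi\subseteq S^*$ for every such $j$, every $j$-piece $\Phi$, and every $S\in\Phi$.

(b) $C$ is *nested* if $\mathrm{var}(U_j)\subseteq\partial_j^*$ for every such $j$.

(c) A *triad* (cf. [7]) consists of three atoms $S_1,S_2,S_3\in C$ with the following property. For each $i$, the other two are joined by a sequence of atoms of $C$ in which consecutive atoms $A,B$ satisfy $A^*\cap B^*\not\subseteq S_i^*$. ■

A nested component is separable, because its pieces are single atoms. So every component has exactly one of the five types in the table below. The type of $(\mathcal Q,\Sigma)$ is the highest type of a component. It is computable in polynomial time, by closure and connectivity computations.

**Theorem 1.** For $\mathcal Q$ and $\Sigma$ as in Section 2, with exogenous tuples allowed in the input, the following hold. The last column assumes P ≠ NP.

| Type | Component | $\mathcal{VCDP}$ | $\mathcal{VRDP}$ | Approximable within | Not approximable within |
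|---|---|---|---|---|---|
| I | nested, no triad | PTIME | PTIME | $1$ | |
| II | nested, with a triad | PTIME | NP-complete | $m$ | $1+\varepsilon$, for some $\varepsilon>0$ |
| III | separable, not nested | PTIME | NP-complete | $O(\log n)$ | $\varepsilon\log n$, for some $\varepsilon>0$ |
| IV | layered, not separable | PTIME | NP-complete | $n$ | $2^{(\log n)^{1-\varepsilon}}$, for any $\varepsilon>0$ |
| V | stuck | NP-complete | NP-complete | | any factor |

■

Sections 4 and 5 prove the upper bounds, and Section 6 the lower bounds.

**Example 1.** In a key-preserving query, $H$ contains all variables. Every component is a single atom, and the type is I.

Now consider $\mathcal Q(x)\leftarrow R(x,y),S(y,z),T(z)$.

- Without FDs, the layers are $\{R\},\{S\},\{T\}$. The 3-piece $\{R,S\}$ has base $\{x,z\}\not\subseteq R^*$, so the type is IV.
- With the key $y\to z$ on $S$, the layers are the same, but now $z\in R^*$. The type is III.
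- With the key $z\to y$ instead, the layers are $\{R\},\{S,T\}$. The type is I, although the query is not key-preserving.

Ordinary responsibility is tractable in all three situations [12].

Without FDs, $\mathcal Q'(x)\leftarrow R(x,y),S(x,z),T(x,u),W(y,z,u)$ has type II, and $\mathcal Q''(x,z)\leftarrow R(x,y),S(y,z)$ has type V. ■

## 4 Responsibility and Cuts

As in [12], we try each of the polynomially many $\bar a$-witnesses $w$ that use $\tau$. If there is none, $\tau$ is not a vc-cause. Let $C$ be the component of $\tau$'s atom. Let $P$ consist of $\tau$ and the endogenous tuples over predicates of $C$ that $w$ does not use.

A *cut* is a set $\Delta\subseteq P$ that meets every $\bar a$-witness. It necessarily contains $\tau$. It is *safe* if its deletion preserves every other answer.

**Proposition 1.** If $\Delta$ is a safe cut, then $\Delta\setminus\{\tau\}$ is a vc-contingency set. If $\Gamma$ is a vc-contingency set, then $\Gamma\cup\{\tau\}$ contains a safe cut for some $w$.

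**Proof.** The first claim holds because $w$ survives the deletion of $\Delta\setminus\{\tau\}$.

For the second, let $w$ be an $\bar a$-witness in $D\setminus\Gamma$. It uses $\tau$. By (B), the $C$-part of any $\bar a$-witness combines with the rest of $w$ into an $\bar a$-witness. Hence the tuples of $\Gamma\cup\{\tau\}$ over $C$ already meet every $\bar a$-witness. They form a safe cut. ■

It remains to find small safe cuts for a fixed $w$. In this section and the next, $C$ is layered.

A witness $\mu$ of any answer *passes through* the *nodes* $(j,\mu|_{\partial_j})$, for $1\le j\le r+1$. The last of these, the *end node*, is common to all witnesses. If $\mu$ and $\nu$ share their $j$-th node, (B) lets us *splice* them there, using $\nu$'s tuples for $C_j$ and $\mu$'s elsewhere. The result has $\mu$'s answer, $\mu$'s nodes up to $j$, and $\nu$'s nodes from $j$ on.

Given $\Delta\subseteq P$, a node with index $j$ is *exposed* if some $\bar a$-witness through it uses no tuple of $\Delta$ in the layers before $j$. For a cut $\Delta$, its *front* $\Delta^\circ$ is obtained by taking, from each $\bar a$-witness, its $\Delta$-tuples in the first layer where it has any. The front is again a cut. Like a closest cut in a network, it does the least damage.

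**Proposition 2.** Let $\Delta$ be a cut.

(a) A witness that passes through no exposed node avoids $\Delta^\circ$.

(b) A witness that passes through an exposed node is met by every cut contained in $\Delta$.

Consequently, if $\Delta$ contains a safe cut, then $\Delta^\circ$ is safe.

**Proof.** (a) Suppose $\nu$ uses $t\in\Delta^\circ$, a tuple for $R\in L_j$. Let $\mu$ be an $\bar a$-witness that put $t$ in the front. Then $\mu$ and $\nu$ agree on $R^+\supseteq\partial_j$. They share their $j$-th node, and $\mu$ shows that it is exposed.

(b) Let $\mu$ show that the $j$-th node of $\nu$ is exposed. Splicing gives an $\bar a$-witness whose tuples in the layers before $j$ avoid $\Delta$. A cut contained in $\Delta$ must therefore meet it in a tuple of $\nu$. ■

**Proposition 3.** In polynomial time we can decide whether a safe cut exists, and find one if it does. If $C$ is nested, we can find one within factor $m$ of the minimum. If $C$ is nested and has no triad, we can find a minimum one.

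**Proof.** By Proposition 2, a safe cut exists iff $P$ is a cut and $P^\circ$ is safe. This proves the first claim.

Suppose that this test succeeds and that $C$ is nested. We turn any cut $\Delta$ into a safe cut that is no larger. Discard the tuples used by no $\bar a$-witness. Let $t\in\Delta$ be a tuple for $R\in L_j$. The $\bar a$-witnesses using $t$ agree on $R^*\supseteq\partial_j^*\supseteq\mathrm{var}(U_j)$, so they use the same tuples in all earlier layers. If any of these tuples is in $P$, replace $t$ by such a tuple from the earliest possible layer. The result is a cut contained in $P^\circ$, and hence is safe.

So it suffices to find a small cut. This is a hitting set problem with sets of size at most $m$. The union of a maximal family of disjoint sets is an $m$-approximation.

Now suppose there is no triad. We use Tucker's theorem [16]: one side of a bipartite graph can be ordered so that the neighborhood of each vertex of the other side is consecutive iff that side contains no asteroidal triple. Here an asteroidal triple consists of three vertices, any two of which are joined by a path avoiding the neighbors of the third. For the graph that joins each $A\in C$ to the variables of $A^*$, such triples of atoms are the triads. We obtain an order $A_1,\dots,A_s$ of $C$ in which, for every variable $v$, the atoms with $v\in A_i^*$ are consecutive.

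The flow method of [12] now applies. Each $A_i$-tuple used by an $\bar a$-witness determines the values of such witnesses on $A_i^*$. Draw an arc from it to every such $A_{i+1}$-tuple that gives the same values on $A_i^*\cap A_{i+1}^*$. By consecutiveness, the values along a path are consistent. So the paths from $A_1$-tuples to $A_s$-tuples are exactly the $C$-parts of $\bar a$-witnesses. Compute a minimum vertex cut, with capacity $1$ on $P$ and infinite capacity elsewhere. ■

Every cut has between $1$ and $n$ tuples. We have thus proved all upper bounds in Theorem 1 except the logarithmic one.

## 5 Responsibility and Steiner Trees

Let $C$ be separable. An *$\bar a$-node* is a node of some $\bar a$-witness. We first describe all ways of keeping such a node unexposed.

An *option* is a triple $o=(j,\Phi,\kappa)$, where $\Phi$ is a $j$-piece and $\kappa$ is the restriction of some $\bar a$-witness to $K_\Phi$. The $\bar a$-witnesses with this restriction *belong to* $o$. A set $\Delta\subseteq P$ *realizes* $o$ if it meets each of them in a tuple for $\Phi$.

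For $2\le j\le r$, the $\bar a$-witnesses through an $\bar a$-node with index $j$ agree on $\partial_j^*$. So, for each $j$-piece, they all belong to one option. These are the *options of the node*.

**Proposition 4.**

(a) An $\bar a$-node with index $2\le j\le r$ is unexposed iff $\Delta$ realizes one of its options.

(b) For every option $o=(j,\Phi,\kappa)$ there is an $l>j$ such that all witnesses belonging to $o$ have the same $l$-th node, the *exit* of $o$. If $\Delta$ realizes $o$, then their nodes with indices $j,\dots,l-1$ are unexposed.

**Proof.** (a) A realized option clearly leaves the node unexposed. Conversely, suppose that each option $(j,\Phi,\kappa)$ of the node has a witness $\mu_\Phi$ whose $\Phi$-tuples avoid $\Delta$. A piece $\Phi$ shares with the other atoms of $\mathcal Q$ only variables in $K_\Phi$. Take an $\bar a$-witness through the node and, by (B), replace each $\Phi$-part by that of $\mu_\Phi$. The result shows that the node is exposed.

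(b) By (C), every piece $\Psi$ and every $A\in\Psi$ satisfy
$$A^*\subseteq \mathrm{var}(\Psi)\cup K_\Psi^*. \tag{1}$$

Let $l$ be the least index with $j<l\le r$ and $K_\Phi\not\subseteq\partial_l^*$. If there is none, let $l=r+1$. For $j\le i<l$ we have $K_\Phi\subseteq\partial_i^*$. So any $\bar a$-witness that shares its $i$-th node with a witness belonging to $o$ also belongs to $o$. This gives the last claim.

It remains to prove $\partial_l\subseteq K_\Phi^*$, which is trivial for $l=r+1$. Otherwise choose $v\in K_\Phi\setminus\partial_l^*$ and an atom $S\in\Phi$ containing $v$. Let $\Psi$ be the $l$-piece of $S$.

Every $T\in L_{l-1}$ has $v\in\partial_{l-1}^*\subseteq T^*$. Since $v\notin\partial_l^*$, inclusion (1) shows that $v$ occurs in the $l$-piece of $T$. That piece is therefore $\Psi$. Using (1) again,
$$\partial_l\ \subseteq\ \partial_{l-1}\cup\mathrm{var}(L_{l-1})\ \subseteq\bigcup_{T\in L_{l-1}}T^+\ \subseteq\ \mathrm{var}(\Psi)\cup K_\Psi^* .$$
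As $\partial_l\cap\mathrm{var}(\Psi)\subseteq K_\Psi$, we get $\partial_l\subseteq K_\Psi^*$. Separability and (1) now give
$$\partial_l\subseteq S^*\subseteq\mathrm{var}(\Phi)\cup K_\Phi^*.$$
Finally, a variable of $\partial_l\cap\mathrm{var}(\Phi)$ occurs in both $C_j$ and $U_j$. It lies in $\partial_j$, and so in $K_\Phi$. ■

In the *group Steiner problem* we are given a rooted tree with nonnegative weights and $g$ groups of vertices. We seek a lightest subtree that contains the root and meets every group. For trees of fixed height $h$, the recursive greedy algorithm gives a polynomial-time $O(h\log(g+1))$-approximation [4, 5].

**Proposition 5.** If $C$ is separable and a safe cut exists, one within factor $O(\log n)$ of the minimum can be found in polynomial time.

**Proof.** Let $\Delta_{\rm opt}$ be a minimum safe cut. Using the hitting set approximation, compute a cut $\Delta_0$ with $|\Delta_0|\le m|\Delta_{\rm opt}|$. Similarly, for each realizable option $o$, compute a realizing set $\Delta_o$ within factor $m$ of the smallest. Give $o$ the weight $|\Delta_o|$.

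Form a directed acyclic graph with arcs from each $\bar a$-node to its realizable options, and from each such option to its exit. The *entry* of a witness is its first $\bar a$-node. For an answer $\bar b\neq\bar a$, entries have index at least $2$. Otherwise all witnesses of $\bar b$ would pass through $(1,\bar a|_{\partial_1})$, which is always exposed, and no cut would be safe.

Call a set $O$ of options *feasible* if every answer $\bar b\ne\bar a$ has a witness whose entry reaches the end node using only options in $O$.

*There is a feasible set of weight at most $m^2|\Delta_{\rm opt}|$.* Take the options realized by $\Delta_{\rm opt}$. Each $\bar b\neq\bar a$ has a witness $\nu$ avoiding $\Delta_{\rm opt}$. By Proposition 2(b), none of its nodes is exposed. By splicing, its nodes from the entry on are nodes of a single $\bar a$-witness. By Proposition 4, each of them other than the end node has a realized option, whose exit is a later node of $\nu$. So the set is feasible.

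For the weight, fix $j$. By separability, a tuple for $S\in\Phi$ used by an $\bar a$-witness determines that witness on $K_\Phi$. Hence distinct options with index $j$ are realized by disjoint subsets of $\Delta_{\rm opt}$. Their weights sum to at most $m|\Delta_{\rm opt}|$, and there are at most $m$ values of $j$.

*A feasible set $O$ yields a safe cut.* Put $\Delta=\Delta_0\cup\bigcup_{o\in O}\Delta_o$. We claim that if an $\bar a$-node reaches the end node through $O$, then some $\bar a$-witness through it has no exposed node from there on.

For the end node this holds because $\Delta$ is a cut. Otherwise let $o$ be the first option on the path, and take any $\bar a$-witness through the node. By Proposition 4(b), it passes through unexposed nodes until it reaches the exit of $o$. There we splice it with the witness supplied by induction. This proves the claim.

For $\bar b\ne\bar a$, splice the witness given by feasibility, at its entry, with the witness given by the claim. Nodes before the entry are not $\bar a$-nodes, so they are unexposed too. By Proposition 2(a), $\Delta^\circ$ is safe. Its size is at most $|\Delta_0|$ plus the weight of $O$.

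*Finding $O$.* Unfold the graph backwards from the end node. This gives a tree of height at most $2m$ and of polynomial size. The group of $\bar b$ consists of the copies of the entries of its witnesses. A subtree meeting all groups projects to a feasible set of no greater weight. Conversely, given a feasible set, choose one successor towards the end node for each vertex that reaches it through that set. This gives a subtree that meets all groups and uses each option at most once. There are at most $n^m$ groups, so the group Steiner algorithm finds a feasible set of weight $O(\log n)\,|\Delta_{\rm opt}|$. ■

## 6 Lower Bounds under Functional Dependencies

All our reductions use one device, which extends the encoding of triangles in [7]. Fix some *coordinates*, and give each a closed set of variables on which it is *hidden*. At the other variables it is *visible*. A *point* $e$ assigns a label to each coordinate. It defines an assignment $\mu_e$, where $\mu_e(v)$ is the list of the labels visible at $v$.

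Two such assignments agree exactly on the intersection of the hiding sets of the coordinates in which their points differ. By (A), every set of points generates an instance that satisfies $\Sigma$.

Other witnesses may arise by mixing tuples of different points. However, two variables of one atom show the same label for every coordinate visible at both. In particular, if a coordinate has hiding set $H$ and $C$ has at least two atoms, then all $C$-tuples of a witness show the same label for it.

### 6.1 Triads

The first reduction adapts the triad argument of [7].

**Proposition 6.** If a component has a triad, then $\mathcal{VRDP}$ is NP-hard. For some $\varepsilon>0$ there is no $(1+\varepsilon)$-approximation, unless P = NP.

**Proof.** Minimum vertex cover in cubic graphs is NP-hard, and has no approximation scheme unless P = NP [1]. Given a simple cubic graph $(V,E)$, orient its edges and build a tripartite graph as follows. For $p\in V$ take an edge $x_py_p$. For $e=(p,q)\in E$ take a vertex $z_e$ and five *private* edges: $x_qy_p$, and those from $z_e$ to $x_p,y_p,x_q,y_q$.

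The triangles are $z_ex_py_p$, $z_ex_qy_p$ and $z_ex_qy_q$. To meet all three, at least one private edge is needed. One suffices iff $x_py_p$ or $x_qy_q$ is also chosen. Hence sets of at most $|E|+t$ edges meeting all triangles can be converted into vertex covers of size at most $t$, and conversely. Add one further, disjoint triangle.

Use three coordinates, with the $i$-th hidden on $S_i^*$, and take the triangles as points. All labels are hidden on $H$, so there is a single answer. The triad condition gives $S_i\not\subseteq S_k^*$ for $i\ne k$. Thus the $S_i$-tuples correspond to the edges between the two parts other than the $i$-th.

A witness agrees on each $A^*$ with some point. Along the sequence that joins the two atoms other than $S_i$, these points have the same $i$-th label. Therefore the three triad tuples of every witness form a triangle.

Make the triad tuples endogenous, except for two edges of the extra triangle, and let $\tau$ be its third edge. All other tuples are exogenous. The optimal value of $1+|\Gamma|$ is $1+|E|+t$, where $t$ is the vertex cover number. Since $1+|E|+t\le5t$, both claims follow. ■

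### 6.2 Controlling the other answers

For $T\in C$, let $M_T$ consist of the variables that cannot be reached from $\mathrm{var}(C)\setminus T^+$ by a path avoiding $T^+$. Here two variables are adjacent if they share an atom. On $\mathrm{var}(C)$, the sets $M_T$ and $T^+$ coincide. Also, $M_T$ is closed: if $L\to v$ is an FD and $v\notin M_T$, then $L$ has a variable outside $T^+$, and that variable is reachable through $v$.

Fix a stage $j$ of Definition 2. Suppose the coordinates are of two kinds:

- *color coordinates*, each hidden on $M_T$ for some $T\in C_j\setminus L_1$ (there is at least one);
- other coordinates, each hidden on a closed superset of $H$.

Since $C\ne L_1$, the component has at least two atoms. The *color* of a point is its list of color labels. Assume that some point has the all-zero color $0$, and let $\bar a$ be its answer. A witness *has color* $\gamma$ if it agrees on $\partial_1$ with a point of color $\gamma$. Some witnesses may have no color.

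**Proposition 7.** In polynomial time, the generated instance can be extended with exogenous tuples so that $\Sigma$ and the following hold.

(a) The witnesses of color $0$ are the $\bar a$-witnesses.

(b) Let $\Delta$ be a set of $C$-tuples of points. Its deletion preserves all answers other than $\bar a$ iff every nonzero color of a point has a witness avoiding $\Delta$.

(c) All $C$-tuples of a witness of color $\gamma$ come from points, and those for $U_j$ come from points of color $\gamma$. The color labels that it shows on $\partial_j$ are those of $\gamma$.

**Proof.** For every colorless witness, add a copy that agrees with it on $H$ and has fresh constants elsewhere. The new agreement sets are intersections of old ones with $H$, so $\Sigma$ holds by (A). A witness that uses a new tuple follows that copy throughout the tuple's component, where the copy can be exchanged for its original. So no answer is new, and witnesses using new $C$-tuples are colorless.

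(a) As no answer is new, it suffices to consider a witness of color $0$ in the original instance. Replace its $C$-part by that of a point of color $0$. This does not change its answer. Now all color labels on $\mathrm{var}(C)$ are zero. They propagate along the paths in the definition of $M_T$, so all color labels are zero. The answer is therefore $\bar a$. The converse is immediate.

(b) By (B), the survival of an answer depends only on its values on $\partial_1$. Colorless values survive thanks to the copies. Each color coordinate is visible somewhere on $\partial_1$, because $T\notin L_1$. So distinct colors have distinct values there, and the claim follows from (a).

(c) We use induction on $i\le j$. The witness shows the labels of $\gamma$ on $\partial_1$ and, inductively, on $\mathrm{var}(U_i)$. Hence it does so on $\partial_i$. If $i<j$, let its tuple for $R\in L_i$ come from a point $e$. It agrees with $\mu_e$ on $R^+\supseteq\partial_i$. Every color coordinate is visible somewhere on $\partial_i$, because its atom $T$ lies in $C_i\setminus L_i$. Thus $e$ has color $\gamma$. ■

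### 6.3 Stuck components

**Proposition 8.** If a component is stuck, then $\mathcal{VCDP}$ is NP-hard.

**Proof.** Let $C$ be stuck at $j$. The sets $\partial_j\cap A^+$, for $A\in C_j$, cover $\partial_j$, and none equals it. So they do not form a chain. Choose $S,T\in C_j$ and variables
$$v\in(\partial_j\cap S^+)\setminus T^+,\qquad v'\in(\partial_j\cap T^+)\setminus S^+ .$$

We reduce from satisfiability of CNF formulas in which each clause is entirely positive or entirely negative, an NP-complete problem [8]. Use two color coordinates, hidden on $M_S$ and $M_T$, and a third coordinate hidden on $H$. The points are:

- $(0,0,q)$, for each propositional variable $q$ and for one extra label $q_0$;
- $(c,0,q)$, for each positive clause $c$ and each $q$ in $c$;
- $(0,d,q)$, for each negative clause $d$ and each $q$ in $d$.

Apply Proposition 7. Let $s_q,t_q$ be the $S$- and $T$-tuples of $(0,0,q)$. The endogenous tuples are $\tau=s_{q_0}$ and all $s_q,t_q$ with $q\ne q_0$.

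Consider a witness of color $(c,d)$ with third label $q$ on $C$. If $d=0$, it shows second label $0$ at $v$, by Proposition 7(c). Since $v\in S^+$, its $S$-tuple comes from a point with second label $0$, and so is $s_q$. Symmetrically, if $c=0$ it uses $t_q$. If its color names a clause, that label is visible on $\partial_1$. One of its $C$-tuples then comes from a point of that clause, so $q$ occurs in the clause.

Conversely, the only endogenous tuple of the point $(c,0,q)$ is $s_q$, because $T\not\subseteq S^+$ and so its $T$-tuple shows $c$. Likewise, the only endogenous tuple of $(0,d,q)$ is $t_q$.

Thus a vc-contingency set is exactly a set that omits $\tau$, deletes $s_q$ or $t_q$ for every $q\ne q_0$, keeps some $s_q$ for each positive clause, and keeps some $t_q$ for each negative clause. Reading "$s_q$ is kept" as "$q$ is true", such a set exists iff the formula is satisfiable. ■

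Threshold $0$ gives hardness of $\mathcal{VRDP}$. An approximation with any factor would decide $\mathcal{VCDP}$, since its output can be checked.

### 6.4 Layered components that are not nested

In *Red-Blue Set Cover* we are given sets of red and blue elements. We choose sets that cover all blue elements and as few red elements as possible. Unless P = NP, instances of size $s$ cannot be approximated within $2^{(\log s)^{1-\varepsilon}}$ for any $\varepsilon>0$ [3, 6]. Ordinary Set Cover is the case in which each set has just one red element, private to it. Unless P = NP, it cannot be approximated within $\varepsilon\log s$ for some $\varepsilon>0$ [14].

**Proposition 9.** Let $C$ be layered. If $C$ is not nested, Set Cover reduces to vc-responsibility. If $C$ is not separable, so does Red-Blue Set Cover. Both reductions are polynomial, preserve approximation ratios up to a factor $2$, and show that $\mathcal{VRDP}$ is NP-hard.

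**Proof.** We choose an index $2\le j\le r$, an atom $S\in U_j$, and a closed set $N\supseteq H$.

*Case 1: $C$ is not nested.* Choose $j$ and $S\not\subseteq\partial_j^*$, and put $N=H$.

*Case 2: $C$ is not separable.* Choose a $j$-piece $\Phi$, an atom $S\in\Phi$, and $v\in K_\Phi\setminus S^*$. Put $N=S^*$. Within $\Phi$, a chain of atoms leads from $S$ to an atom $A\neq S$ containing $v$, with consecutive atoms sharing a variable outside $\partial_j^*$.

In both cases choose $T\in L_j$ and put $F=\mathrm{var}(C_j)\cup\partial_j^*$. This set is closed by (C). Variables of $U_j$ outside $\partial_j^*$ are outside $F$, so $S\not\subseteq F$.

There is also a variable $v'\in\partial_j\setminus N$. In Case 1 this follows from the connectivity of $C$, and in Case 2 from $v\in\partial_j^*\setminus S^*$. The variable $v'$ lies in $T^+$ and in an atom of $U_j$. In particular, $T\not\subseteq N$.

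Take an instance of the appropriate covering problem. Remove the sets without red elements, together with the blue elements they cover. We may assume that the remaining instance is solvable, with $k$ sets and optimum $\mathrm{opt}\ge1$. Replace every red element by $k$ copies, and add a set $q_0$ consisting of one new red element $p_0$.

Use a color coordinate hidden on $M_T$, and two further coordinates hidden on $F$ and $N$. The points are:

- $(0,p,q)$, for each set $q$ and each red $p\in q$;
- $(c,\bot,q)$, for each set $q$ and each blue $c\in q$.

Apply Proposition 7. The $T$-tuple of a point depends only on $q$, and determines it. Call it $t_q$. The $S$-tuple of $(0,p,q)$ determines $p$. It also depends only on $p$: in Case 1, $p$ lies in a single set, and in Case 2, $q$ is hidden on $S$. Call it $s_p$. The endogenous tuples are all $t_q$ and all $s_p$ with $p\ne p_0$. Put $\tau=t_{q_0}$.

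*Every $\bar a$-witness uses some $s_p$ and $t_q$ with $p\in q$.* By Proposition 7(c), its tuples for $U_j$ come from points of color $0$. In Case 1, the third label is constant on $C$, and the claim follows. In Case 2, let its $A$-tuple come from $(0,p,q)$. The variables linking the chain show the second label, so its $S$-tuple is $s_p$. Its $T$-tuple $t_{q'}$ is also the $T$-tuple of a point of color $0$. The witness agrees with that point on $T$ and $H$, and hence on $T^*\ni v$. The third label is visible at $v$, so $q'=q$.

*Every witness of color $c\neq0$ uses some $t_q$ with $c\in q$.* If it uses $t_q$, then it shows $q$ at $v'\in T^+$. As $v'$ occurs in $U_j$, Proposition 7(c) shows that this value comes from a point of color $c$.

Conversely, the only endogenous tuple of $(c,\bot,q)$ is $t_q$, because its $S$-tuple shows $\bot$.

It follows that a set $\Gamma\subseteq D^n\setminus\{\tau\}$ is a vc-contingency set iff the sets $q\ne q_0$ with $t_q\notin\Gamma$ cover the blue elements, and $\Gamma$ contains $s_p$ for every red element $p$ of those sets. Therefore
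$$k\cdot\mathrm{opt}+1\ \le\ \min_\Gamma\,(1+|\Gamma|)\ \le\ k\cdot\mathrm{opt}+k .$$
So $\mathrm{opt}\le t$ iff this minimum is at most $k(t+1)$, which gives NP-hardness. An $\alpha$-approximate $\Gamma$ yields a cover with at most $\alpha(\mathrm{opt}+1)\le2\alpha\cdot\mathrm{opt}$ original red elements. ■

The constructed instances have size polynomial in $s$. So the stated gaps carry over, after adjusting $\varepsilon$. Applying Propositions 6, 8 and 9 to a component of highest type completes the proof of Theorem 1.

## 7 Conclusions

For the self-join-free queries considered here, and unless P = NP, the tractability result of [15] extends exactly to the queries whose components are nested and have no triad. Constant-factor approximation extends exactly to nested components, logarithmic approximation to separable ones, and efficient recognition of vc-causes to layered ones. As Example 1 shows, a single key can move a query across several of these boundaries.

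The algorithms also apply when all tuples are endogenous. The reductions use exogenous tuples, and we claim no classification for that restricted setting, nor for queries with self-joins. Within type IV, the best approximation ratio remains open.
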